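# Polynomial minimax rates for regression with Brownian path covariate: the role of memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the regression function $m$ of a real outcome on a Brownian path when the Wiener–Itô expansion of $m$ is infinite. We measure the *memory* of $m$ by the error made in approximating it by a sum of $r$ products of a function of the past and a function of the future increments. Suppose that this error is $O(r^{-\alpha})$ and that discretizing time into $K$ intervals costs $O(K^{-s})$. We prove that the minimax prediction risk in $\mathbb L^p$, $p\ge2$, is
$$n^{-\frac2p\cdot\frac{s}{2s+1}\cdot\frac{\alpha}{\alpha+1}}$$
up to logarithmic factors. The chaos expansion only has to converge at some polynomial speed, and this speed has no effect on the exponent. A single estimator attains the rate for all values of the parameters, whereas no linear estimator beats a logarithmic rate. The classes contain the local time, barrier events, and bounded Hölder functions of diffusions of any dimension.

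## 1 Introduction

A central question in functional data analysis is to find nonparametric models that can be estimated at a polynomial rate. We consider it for
$$Y=m(W)+\varepsilon,$$
where $W=(W(t):0\le t\le1)$ is a standard Brownian motion and $\varepsilon$ is centered and independent of $W$. The mapping $m$ has to be estimated from $n$ independent copies of $(Y,W)$.

Finite smoothness of $m$ is not enough. Pointwise risks are governed by small ball probabilities and decay logarithmically (Ferraty and Vieu, 2006; Mas, 2012). For integrated risks, no Hölder class on $L^2[0,1]$ admits a polynomial rate (Adcock, Maier and Parhi, 2025), and the rate over a Lipschitz ball is $(\log n)^{-3/2}$ (Liu, 2026). Polynomial rates are known under conditions of analytic type (Jirak et al., 2025; Hoang, Wang and Zech, 2026), and for tensor representations with smooth univariate factors and decaying coefficients (Jiao and McKeague, 2026). For smooth integral functionals of diffusions, Horvath et al. (2026) show that the error of the truncated signature is polynomial in the truncation level, while the number of features is exponential in it.

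Bertin and Klutchnikoff (2019), following Cadre and Truquet (2015), proposed to use the probabilistic structure of $W$ through the expansion
$$m(W)=\mathbf E(Y)+\sum_{\ell\ge1}\frac1{\ell!}I_\ell(f_\ell)(W).\tag{1}$$
For Hölder kernels $f_\ell$ they obtain polynomial minimax rates when the sum is finite. For infinite sums that converge exponentially fast, their bound is of the form $\exp(-c\sqrt{\log n})$. The usual nonlinear functionals of a Brownian path, such as its maximum, its local time or the event that it crosses a barrier, have infinite expansions.

In this paper we use another property of $W$: at each time $t$, the past and the future increments are independent. In the examples above, little information about the past is needed at time $t$ to finish computing $m(W)$. We quantify this by the singular values of $m$, seen as a kernel in the two variables "past" and "future". If their tail has order $r^{-\alpha}$ and $m$ has regularity $s$ in time, we show that the minimax rate in $\mathbb L^2$ is, up to logarithmic factors,
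$$\phi_n(s,\alpha)=n^{-\frac{s}{2s+1}\cdot\frac{\alpha}{\alpha+1}}.\tag{2}$$
The factor $s/(2s+1)$ is the exponent of the functional linear model. The factor $\alpha/(\alpha+1)$ is thus the whole price of nonlinearity. We also determine the rate in each $\mathbb L^p$, $p\geq2$, and attain it adaptively. Finally we treat Itô covariates with unknown coefficients, a direction left open by Bertin and Klutchnikoff (2019, Remark 2).

Measuring memory by the rank of a past–future operator is classical in realization theory (Fliess, 1974). Our approximating functions are matrix product states, or tensor trains, and we use the standard fact that their truncation errors add in quadrature (Verstraete and Cirac, 2006; Oseledets, 2011). Approximation rates under singular value decay are studied by Schneider and Uschmajew (2014). Michel and Nouy (2022) develop model selection for tensor networks and prove near-minimax adaptivity over Sobolev and Besov classes in fixed dimension. Bayer et al. (2023) compress chaos expansions by tensor trains for option pricing.

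These tools alone do not give (2). A tensor train of rank $r$ on $K$ time intervals has $Kr^2$ coefficients *for each* basis function used on an interval. The number of these basis functions grows polynomially with the accuracy, which degrades the exponent. Our main step, Lemma 1, removes this factor by cutting each interval at its midpoint, where the past–future operator has a Hankel structure. The second ingredient is a lower bound showing that both the $Kr^2$ parameters and the accumulation of errors over the $K$ intervals are unavoidable.

Section 2 introduces the classes and gives examples. The estimator is built in Section 3. The results are stated in Section 4 and proved in Section 5.

## 2 Statistical framework

### 2.1 Model

We identify $m$ with the random variable $m(W)$ and write $\|\cdot\|_p$ for the $\mathbb L^p$ norm. Three sequences describe a square integrable $m$.

**Regularity in time.** Fix an integer $q\ge1$. Let $e=(e_1,\dots,e_q)^\top$, with $e_1=1$, be an orthonormal basis of the polynomials of degree less than $q$ in $L^2[0,1]$. For $K\in\mathbb D=\{1,2,4,\dots\}$, divide $[0,1]$ into $K$ equal *cells* and set
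$$\xi_k=\sqrt K\int_{(k-1)/K}^{k/K}e(Kt-k+1)\,\mathrm dW(t),\qquad k=1,\dots,K.$$
These are independent standard Gaussian vectors of $\mathbb R^q$. For $q=1$ they are the normalized increments. With $\mathcal G_K=\sigma(\xi_1,\dots,\xi_K)$, define
$$a_K(m)=\|m-\mathbf E(m\mid\mathcal G_K)\|_2 .$$

**Memory.** The *past* at time $t$ is $\sigma(W(u):u\le t)$ and the *future* is $\sigma(W(u)-W(t):u\ge t)$. A random variable has *rank at most $r$ at time $t$* if it equals $\sum_{i=1}^rU_iV_i$, where the $U_i$ are square integrable functions of the past and the $V_i$ are square integrable functions of the future. Define
$$b_r(m)=\sup_{0<t<1}\ \inf\{\|m-F\|_2: F\text{ has rank at most }r\text{ at time }t\}.$$

**Chaos remainder.** With the kernels of (1), define
$$c_L(m)=\Big(\sum_{\ell>L}\frac{\|f_\ell\|^2_{L^2([0,1]^\ell)}}{\ell!}\Big)^{1/2}.$$

**Definition 1.** Set $s,\alpha,\gamma,M>0$. The class $\mathfrak B(s,\alpha,\gamma,M)$ consists of the mappings $m$ such that $\mathbf E\exp(|m(W)|/M)\le2$ and
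$$a_K(m)\le MK^{-s},\qquad b_r(m)\le Mr^{-\alpha},\qquad c_L(m)\le ML^{-\gamma}\tag{3}$$
for all $K\in\mathbb D$ and all integers $r,L\ge1$.

No continuity of $m$ is required.

### 2.2 Minimax and adaptive framework

The sample $(Y_1,W_1),\dots,(Y_n,W_n)$ is independent of $(Y,W)$. For $2\le p<\infty$, the prediction risk of an estimator $\tilde m$ is
$$R_p(\tilde m,m)=\big(\mathbf E|\tilde m(W)-m(W)|^p\big)^{1/p}.$$
For a class $\mathfrak B$ we write
$$R_p(\tilde m,\mathfrak B)=\sup_{m\in\mathfrak B}R_p(\tilde m,m),\qquad \Phi_n(\mathfrak B,p)=\inf_{\tilde m}R_p(\tilde m,\mathfrak B).$$
We want to find the order of $\Phi_n$ and to attain it without knowing $s,\alpha,\gamma,M$ or $p$.

### 2.3 Examples

Let $X$ be the $\mathbb R^d$-valued solution of
$$\mathrm dX_t=\mu(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW(t),\qquad X_0=x_0.$$
Let $X_t^*$ be the vector of the running maxima of its coordinates, and put $V=(X_1,X_1^*)$. Time and running integrals can be included among the coordinates. The process $X$ is hidden, and $d,\mu,\sigma$ are unknown.

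**Proposition 1.** *In (ii)–(iv) below, the conclusion holds for a suitable $M$.*

*(i) If $m$ is $\beta$-Hölder for the supremum norm, $\beta\le1$, then $a_K(m)\le C(\log(2K)/K)^{\beta/2}$ and $c_L(m)\le CL^{-\beta/2}$. If the kernels $f_\ell$ are $s$-Hölder, $s\le q$, with Hölder constants bounded in $\ell$, then $a_K(m)\le CK^{-s}$.*

*(ii) Let $\mu,\sigma$ be Lipschitz. Let $g$ be bounded and measurable, and suppose that for some $\beta\in(0,1]$ and all $\delta>0$,*
$$\Big\|\sup_{|v-V|\le\delta}|g(v)-g(V)|\Big\|_2\le C\delta^\beta .\tag{4}$$
*Then $g(V)\in\mathfrak B(s,\alpha,\gamma,M)$ whenever $s,\gamma<\beta/2$ and $\alpha<\beta/(2d)$.*

*(iii) Let $q\ge2$, and let $\mu,\sigma,g$ and all their derivatives be bounded. Then $g(X_1)\in\mathfrak B(3/2,\alpha,1/2,M)$ for every $\alpha>0$.*

*(iv) The local time of $W$ at level $0$ and time $1$ belongs to $\mathfrak B(1/4,\alpha,1/4,M)$ for every $\alpha<1/2$.*

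By (i), the first and third decay conditions in (3) already hold in the classical Hölder framework. They also hold in the infinite chaos classes of Bertin and Klutchnikoff (2019) with common Hölder parameters. The new structural assumption is the one on the memory.

Condition (4) holds for bounded $\beta$-Hölder functions. It holds with $\beta=1/2$ for the indicator of a set $A$ such that $\mathbf P(\operatorname{dist}(V,\partial A)\le\delta)\le C\delta$, for instance for the event $\{\max_tW(t)>1\}$.

### 2.4 Extension to Itô covariates

Suppose that the observed covariate is a real process with $\mathrm dX_t=\mu_t\,\mathrm dt+\sigma_t\,\mathrm dW(t)$. The coefficients are unknown and progressively measurable, $\sigma$ is continuous and positive, and $\mu/\sigma$ is bounded. In general $W$ cannot be recovered. However, $\sigma^2$ is the derivative of the quadratic variation of $X$, so that
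$$Z(t)=\int_0^t\frac{\mathrm dX_u}{\sigma_u}=W(t)+\int_0^t\frac{\mu_u}{\sigma_u}\,\mathrm du\tag{5}$$
is observable. We apply our procedure to $Z$.

Suppose for example that $X_0$ is fixed and $\sigma_t=\sigma(t,X_t)$ for an unknown Lipschitz function. Then $\mathrm dX_t=\sigma(t,X_t)\,\mathrm dZ(t)$. Hence $g(X_1,X_1^*)=m(Z)$ for a mapping $m$ of the type considered in Proposition 1(ii), even if the drift is path dependent.

## 3 Estimator construction

### 3.1 Classical properties

We use four standard facts. For the last three see Nualart (2006, Chapter 1).

**(P1)** An element of a Hilbert tensor product $\mathsf A\otimes\mathsf B$ has a Schmidt decomposition $\sum_i\lambda_iu_i\otimes v_i$, with $\lambda_i\ge0$ and orthonormal families $(u_i)$, $(v_i)$. Keeping the $r$ largest terms gives a best approximation of rank at most $r$. A tensor product of two bounded operators does not increase the rank.

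**(P2)** Let $P_K$ be the projection of $L^2[0,1]$ onto the piecewise polynomials of degree less than $q$ on the $K$ cells. Then $\mathbf E(I_\ell(f)\mid\mathcal G_K)=I_\ell(P_K^{\otimes\ell}f)$. This is a polynomial of degree at most $\ell$ in $\xi_1,\dots,\xi_K$.

**(P3)** Let $W'$ be an independent copy of $W$ and $W^L=e^{-1/L}W+(1-e^{-2/L})^{1/2}W'$. By Mehler's formula,
$$\|m(W)-m(W^L)\|_2^2=2\sum_{\ell\ge1}(1-e^{-\ell/L})\frac{\|f_\ell\|^2}{\ell!}\ge c_L(m)^2 .$$

**(P4)** The $\ell$-th chaos of $e^{\mathrm iI_1(f)}$ has squared norm $e^{-\lambda}\lambda^\ell/\ell!$, where $\lambda=\|f\|^2$. The exponential Markov inequality therefore gives $c_L(e^{\mathrm iI_1(f)})\le\min(1,e^{\lambda-L/2})$.

### 3.2 A family of recursive functionals

Let $n\ge3$, $T=\lceil\log n\rceil$ and $Q=[-T,T]^q$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^q$. The functions
$$\psi_j(z)=(2T)^{-q/2}\varphi(z)^{-1/2}e^{\mathrm i\pi j\cdot z/T}\,\mathbf 1_Q(z),\qquad j\in\mathbb Z^q,$$
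are orthonormal for the Gaussian measure. Define a set of labels and a grid of coefficients by
$$\mathcal L=\{j\in\mathbb Z^q:|j|_\infty\le4^{T^2}\},\qquad \mathbb G=\{n^{-4}(u+\mathrm iv):u,v\in\mathbb Z,\ |u|,|v|\le n^5\}.$$

Let $K\in\mathbb D$ and $R\ge1$. Choose labels $j(k,i)\in\mathcal L$ for $k\le K$ and $i\le R$, matrices $A_1,\dots,A_K\in\mathbb G^{R\times R}$, and a vector $v\in\mathbb G^R$. Starting from $H_0=(1,0,\dots,0)^\top$, set
$$H_k=D_kA_kH_{k-1},\qquad D_k=\operatorname{diag}\big(\psi_{j(k,i)}(\xi_k)\big)_{i\le R},\qquad F(W)=v^\top H_K.\tag{6}$$
Thus $F$ reads the path once, from left to right, and keeps $R$ numbers in memory. Let $\mathcal F_{K,R}$ be the family of these functionals, indexed by their parameters. Counting the parameters gives
$$\log|\mathcal F_{K,R}|\le C\,T^2KR^2,\tag{7}$$
where $C$ depends only on $q$.

### 3.3 Selection procedure

Fix $B\ge1$ and write $[y]_B=\max(-B,\min(y,B))$. Let $\hat F$ minimize
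$$\sum_{i=1}^n\big([Y_i]_B-[\operatorname{Re}F(W_i)]_B\big)^2+32B^2\log\big(n^2|\mathcal F_{K,R}|\big)$$
over $K\in\mathbb D$ with $K\le n$, over $R\le n$ and over $F\in\mathcal F_{K,R}$. Our estimator is $\hat m=[\operatorname{Re}\hat F]_B$. Unless otherwise stated we take $B=T^2$, so that $\hat m$ depends only on the data and on $q$.

**Remark 1.** The minimization is over a finite but very large set. Our results concern statistical accuracy, and we do not claim that $\hat m$ can be computed in polynomial time.

## 4 Main results

### 4.1 Approximation and oracle-type inequality

**Theorem 1.** *Assume that $\|m\|_4\le M$ and that $c_L(m)\le ML^{-\gamma}$ for all $L\ge1$. Let $K\in\mathbb D$ and $r\ge1$ satisfy $K\le n$ and $R=T^{2q}r\le n$. Then there exists $F\in\mathcal F_{K,R}$ such that*
$$\|m-F\|_2\le C\,T^{q/2}\big(a_K(m)+\sqrt K\,b_r(m)\big)+\frac Cn,$$
*where $C$ depends only on $q,\gamma$ and $M$.*

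The parameter $\gamma$ enters only through the constant. The same is true of the risk.

**Theorem 2.** *Let $m$ be as in Theorem 1, let $B\ge1$ be arbitrary, and set $\tau_p=\|Y\mathbf 1_{|Y|>B}\|_p$. Then*
$$R_2(\hat m,m)\le C\,T^{2q+1}\inf_{K\in\mathbb D,\ r\ge1}\Big\{a_K(m)+\sqrt K\,b_r(m)+Br\sqrt{\frac Kn}\Big\}+C\tau_2,$$
*where $C$ depends only on $q,\gamma$ and $M$. Moreover, for $p\ge2$,*
$$R_p(\hat m,m)\le(2B)^{1-2/p}\big(R_2(\hat m,m)+\tau_2\big)^{2/p}+\tau_p .$$

### 4.2 Minimax and adaptive rates

The next theorem is our main result.

**Theorem 3.** *Set $s,\alpha,\gamma,M>0$ and $p\ge2$. Write $\mathfrak B=\mathfrak B(s,\alpha,\gamma,M)$, and let $\phi_n$ be given by (2).*

*(a) If $\mathbf Ee^{\lambda|\varepsilon|}<\infty$ for some $\lambda>0$, then*
$$R_p(\hat m,\mathfrak B)\le C(\log n)^{2q+3}\,\phi_n^{2/p}.$$

*(b) If $\varepsilon$ is Gaussian with positive variance, then for $n$ large enough*
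$$\Phi_n(\mathfrak B,p)\ge c(\log n)^{-s-2}\,\phi_n^{2/p}.$$

*The positive constants $c$ and $C$ do not depend on $n$.*

The same estimator therefore converges at a polynomial rate in all of the examples (ii)–(iv) of Proposition 1. For a smooth function of a smooth diffusion, with $q\geq 2$, its $\mathbb L^2$ risk is $O(n^{-3/8+\eta})$ for every $\eta>0$, in every dimension $d$. In the linear model $m=I_1(f)$ we have $b_2(m)=0$, and Theorem 2 gives the optimal rate $n^{-s/(2s+1)}$ up to logarithms.

The exponent in Theorem 3 is optimal over $\mathfrak B$. We do not claim that it is optimal over each narrower family of Proposition 1, and we have not determined the exact power of the logarithm.

**Remark 2.** Each condition in (3) is needed. Suppose that $K^{-s}$ or $r^{-\alpha}$ is replaced by a positive sequence that decays more slowly than every power. The resulting class contains classes of Definition 1 with arbitrarily small $s$ or $\alpha$, so (b) excludes any polynomial rate.

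Suppose next that the condition on $c_L$ is dropped. For small $\delta$ the class then contains $\delta\cos(4kW(1))$ for all $k\ge1$. This family is infinite and separated in $\mathbb L^2$. For each $n$ its Kullback divergences under Gaussian noise are bounded. By Fano's lemma, the minimax risk does not tend to zero.

### 4.3 Linear methods and Itô covariates

Fix $\kappa\ge1$. We call an estimator *$\kappa$-linear* if it takes its values in a vector space of dimension at most $n^\kappa$ that depends only on $W_1,\dots,W_n$. This covers all estimators that are linear in the responses, such as Nadaraya–Watson, nearest neighbor, kernel ridge and chaos kernel estimators. It also covers data-driven selection among polynomially many of them, and the lasso on a dictionary of polynomial size.

**Theorem 4.** *For any noise distribution, any $\kappa\ge1$ and $n$ large enough, every $\kappa$-linear estimator $\tilde m$ satisfies*
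$$R_2\big(\tilde m,\mathfrak B(s,\alpha,\gamma,M)\big)\ge c(\log n)^{-1-\max(s,4\gamma)}.$$

Our last result shows that the exponent is unchanged in the setting of Section 2.4.

**Theorem 5.** *Let $Z$ be given by (5), with $|\mu/\sigma|\le M$. Let $Y=m(Z)+\varepsilon$, where $m\in\mathfrak B(s,\alpha,\gamma,M)$ and $\varepsilon$ is centered, independent of $Z$ and as in Theorem 3(a). Compute $\hat m$ from $n$ independent copies of $(Y,Z)$. Then, for every $\eta\in(0,1)$,*
$$\big(\mathbf E|\hat m(Z)-m(Z)|^2\big)^{1/2}\le C\phi_n^{1-\eta},$$
*uniformly in $m$, $\mu$ and $\sigma$.*

## 5 Proofs

The positive constants $c$ and $C$ may change from line to line and never depend on $n$. We begin with three lemmas, which are proved at the end of the section.

**Lemma 1.** *Let $x$ and $y$ be independent centered Gaussian vectors of $\mathbb R^q$ with invertible covariance matrices $\Sigma$ and $I-\Sigma$, and let $\xi=x+y$. Let $\mathsf A,\mathsf B$ be separable complex Hilbert spaces. Let $G:\mathbb R^q\to\mathsf A\otimes\mathsf B$ satisfy the following conditions.*

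1. *$\mathbf E\|G(\xi)\|^4\le M^4$.*
2. *For each $L\ge1$, $G(\xi)$ is within $ML^{-\gamma}$ in $\mathbb L^2$ of an $\mathsf A\otimes\mathsf B$-valued polynomial in $\xi$ of degree at most $L$.*
3. *As an element of $(\mathsf A\otimes\mathbb L^2(x))\otimes(\mathbb L^2(y)\otimes\mathsf B)$, $G(x+y)$ is within $\eta$ of a tensor of rank at most $r$.*

*Then, with $R=T^{2q}r$, there exist $j_i\in\mathcal L$, $u_i\in\mathsf A$ and $v_i\in\mathsf B$ such that*
$$\Big(\mathbf E\Big\|G(\xi)-\sum_{i=1}^R\psi_{j_i}(\xi)\,u_i\otimes v_i\Big\|^2\Big)^{1/2}\le CT^{q/2}\eta+Ce^{-cT^2}.$$
*The constants depend only on $q,\Sigma,\gamma$ and $M$.*

This lemma is in the spirit of Kronecker's theorem and of the Schatten class criteria for Hankel operators (Peller, 2003; Janson, Peetre and Rochberg, 1987). The passage to a sparse sublattice in its proof is a device from that theory.

**Lemma 2.** *Let $(Y_i',Z_i)$, $i\le n$, be independent copies of a pair $(Y',Z)$ with $|Y'|\le B$, where $Z$ has any law. Let $m_B(Z)=\mathbf E(Y'\mid Z)$. Consider a finite family of functions $f$ with values in $[-B,B]$, and weights such that $\sum_fe^{-\Delta(f)}\le1$. If $\hat f$ minimizes $\sum_i(Y_i'-f(Z_i))^2+32B^2\Delta(f)$, then*
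$$\mathbf E\,d^2(\hat f)\le2\min_f\Big\{d^2(f)+\frac{32B^2\Delta(f)}n\Big\},\qquad\text{where } d^2(f)=\int(f-m_B)^2\,\mathrm d\mathbf P_Z .$$

This is the complexity regularization bound of Barron (1991).

For the last lemma, let $K'\in\mathbb D$ and let $Z_0,\dots,Z_{K'-1}$ be the normalized increments of $W$ over the $K'$ cells, in chronological order. For $S\subset\{1,\dots,K'-1\}$ and $z_0\in\mathbb R$, put
$$Z_S=\sum_{i\in S}Z_i,\qquad\chi_S=\cos(TZ_S),\qquad h=\exp\big(-T^2(Z_0-z_0)^2/2\big).$$

**Lemma 3.** *Fix $A>0$. Let $\mathcal S$ be a family of at most $e^{AT}$ nonempty sets $S$, each with at most $AT$ elements. For $n$ large enough, depending only on $A$, the following hold.*

*(i) The Gram matrix of $(\chi_S)_{S\in\mathcal S}$ has its eigenvalues in $[1/4,1]$.*

*(ii) For $L\ge T^4$ and $S\in\mathcal S$, each of $c_L(h)$, $c_L(\chi_S)$ and $c_L(h\chi_S)$ is at most $3e^{-\sqrt L/16}$.*

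### 5.1 Proof of Theorem 1

If $n<M$ we may take $F=0$, so assume that $n\ge M$. Put $\bar m=\mathbf E(m\mid\mathcal G_K)$. Let $\mathsf A_k$ be the complex space $\mathbb L^2(\xi_1,\dots,\xi_k)$, with $\mathsf A_0=\mathbb C$.

**Cutting a cell at its midpoint.** Write $\xi_k=x_k+y_k$, where $x_k$ and $y_k$ are the integrals over the left and right halves of the cell. Their covariance matrices are $\Sigma=\int_0^{1/2}ee^\top$ and $I-\Sigma$. Both are invertible, because a nonzero polynomial cannot vanish on an interval.

Set $\zeta_k=x_k-\Sigma\xi_k$. The $2K$ vectors $\xi_k,\zeta_k$ are jointly Gaussian and uncorrelated, hence independent. Define
$$m_k=\mathbf E(m\mid\mathcal G_K,\zeta_k),\qquad\delta_k=\|m_k-\bar m\|_2 .$$
The variable $m_k-\bar m$ is the projection of $m-\bar m$ onto the space of functions of $(\xi_1,\dots,\xi_K,\zeta_k)$ with zero conditional mean given $\mathcal G_K$. By independence, these $K$ spaces are mutually orthogonal. Bessel's inequality gives
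$$\sum_{k=1}^K\delta_k^2\le a_K(m)^2.\tag{8}$$

The $\sigma$-field defining $m_k$ is generated by the two vectors $(\xi_1,\dots,\xi_{k-1},x_k)$ and $(y_k,\xi_{k+1},\dots,\xi_K)$. At the midpoint of the cell, the first belongs to the past and the second to the future. The conditional expectation is therefore a tensor product of two projections. By (P1), $m_k$ is within $b_r(m)$ of a sum of $r$ products of a function of the first vector and a function of the second. Hence $\bar m$ is within $b_r(m)+\delta_k$ of such a sum.

View $\bar m$ as a function $G(\xi_k)$ with values in $\mathsf A_{k-1}\otimes\mathbb L^2(\xi_{k+1},\dots,\xi_K)$. We have just checked condition 3 of Lemma 1. Condition 1 follows from Jensen's inequality and condition 2 from (P2). We obtain
$$\tilde m_k=\sum_{i=1}^Ru_{k,i}\,\psi_{j(k,i)}(\xi_k)\,v_{k,i},\qquad\|\bar m-\tilde m_k\|_2\le\eta_k:=CT^{q/2}\big(b_r(m)+\delta_k\big)+Ce^{-cT^2},$$
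where $u_{k,i}\in\mathsf A_{k-1}$ and $v_{k,i}$ is a function of $\xi_{k+1},\dots,\xi_K$.

**Combining the cells.** We define subspaces $E_k\subset\mathsf A_k$, with orthogonal projections $\Pi_k$, by $E_0=\mathbb C$ and
$$E_k=\operatorname{span}\big\{(\Pi_{k-1}u_{k,i})\,\psi_{j(k,i)}(\xi_k):i\le R\big\}.$$
Extend $\Pi_k$ to $\mathsf A_K$ by letting it act as the identity on the variables $\xi_{k+1},\dots,\xi_K$. The extended projections have decreasing ranges, and $\Pi_0$ is the identity. Since $\Pi_{k-1}\tilde m_k$ lies in the range of $\Pi_k$,
$$\|\Pi_{k-1}\bar m-\Pi_k\bar m\|_2\le\|\Pi_{k-1}(\bar m-\tilde m_k)\|_2\le\eta_k .$$
The differences on the left are mutually orthogonal. With (8) and $K\le n$, this gives
$$\|\bar m-\Pi_K\bar m\|_2\le\Big(\sum_k\eta_k^2\Big)^{1/2}\le CT^{q/2}\big(\sqrt K\,b_r(m)+a_K(m)\big)+\frac Cn.\tag{9}$$

**Recursive form.** The $\psi_j(\xi_k)$ are orthonormal and independent of $\xi_1,\dots,\xi_{k-1}$. Hence $E_k$ is an orthogonal sum $\bigoplus_jE_{k,j}\,\psi_j(\xi_k)$, with $E_{k,j}\subset E_{k-1}$ and $\sum_j\dim E_{k,j}\le R$.

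Choose an orthonormal basis of each $E_{k,j}$. List the resulting basis of $E_k$ in a vector $H_k$, padded with zeros to length $R$, and label each coordinate by its index $j$ (by $0$ for the padding). Then $H_k=D_kA_kH_{k-1}$ as in (6), for a complex matrix $A_k$. The nonzero rows of $A_k$ that carry the same label are orthonormal. Moreover $\Pi_K\bar m=v^\top H_K$ with $|v|\le M$.

**Rounding.** For a random vector $H$, put $\mathcal N(H)=\sup_{|w|\le1}\|w^\top H\|_2$. Note that $\mathcal N(H_k)\le1$. For a matrix $A$, let $A^{(j)}$ consist of the rows with label $j$ at step $k$, and define $w^{(j)}$ in the same way. If the coordinates of $H$ belong to $\mathsf A_{k-1}$, then
$$\|w^\top D_kAH\|_2^2=\sum_j\|(w^{(j)})^\top A^{(j)}H\|_2^2,\qquad\text{so that}\qquad \mathcal N(D_kAH)\le\max_j\|A^{(j)}\|_{\rm op}\,\mathcal N(H).$$

Round the entries of $A_k$ and $v$ to $\mathbb G$. This changes each of $A_k$ and $v$ by at most $Rn^{-4}\le n^{-3}$ in norm. Let $\tilde H_k$ be the new states and $F\in\mathcal F_{K,R}$ the new output. Since $\|A_k^{(j)}\|_{\rm op}\le1$,
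$$\mathcal N(\tilde H_k-H_k)\le(1+n^{-3})\,\mathcal N(\tilde H_{k-1}-H_{k-1})+n^{-3}.$$
It follows that $\mathcal N(\tilde H_K-H_K)\le(1+n^{-3})^K-1\le2n^{-2}$, and so $\|F-\Pi_K\bar m\|_2\le Cn^{-2}$. Together with (9) and $\|m-\bar m\|_2=a_K(m)$, this proves the theorem. ∎

### 5.2 Proof of Theorem 2

Let $m_B=\mathbf E([Y]_B\mid W)$. Then $|m_B|\le B$ and $\|m-m_B\|_p\le\tau_p$. Apply Lemma 2 with the weights $\Delta=\log(n^2|\mathcal F_{K,R}|)$, which satisfy $\sum e^{-\Delta}\le1$.

Suppose that $K\le n$ and $R=T^{2q}r\le n$, and take $F$ from Theorem 1. Since $m_B$ is real and bounded by $B$,
$$\|[\operatorname{Re}F]_B-m_B\|_2\le\|F-m_B\|_2\le\|F-m\|_2+\tau_2 .$$
By (7), $B\sqrt{\Delta/n}\le CT^{2q+1}Br\sqrt{K/n}$. This gives the first bound for such pairs $(K,r)$. For all other pairs we have $T^{2q+1}Br\sqrt{K/n}\ge B$, and the bound follows from $R_2(\hat m,m)\le2B+\tau_2$.

The second bound follows from $|\hat m-m_B|^p\le(2B)^{p-2}|\hat m-m_B|^2$. ∎

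### 5.3 Proof of Theorem 3

Let $K$ be the smallest element of $\mathbb D$ that is at least $\phi_n^{-1/s}$, and let $r=\lceil n^{1/(2\alpha+2)}\rceil$. A direct computation gives
$$K^{-s}\asymp\sqrt K\,r^{-\alpha}\asymp r\sqrt{K/n}\asymp\phi_n.\tag{10}$$

#### 5.3.1 Proof of the upper bound

For $m\in\mathfrak B$ we have $\|m\|_4\le3M$. Moreover $Y$ has an exponential moment that is bounded uniformly over $\mathfrak B$. With $B=T^2$, this gives $\tau_p\le Ce^{-cT^2}$. Theorem 2 and (10) yield $R_2(\hat m,m)\le CT^{2q+3}\phi_n$. The second inequality of Theorem 2 then gives (a) for every $p$.

#### 5.3.2 Proof of the lower bound

Throughout, $n$ is large.

**Construction.** We place about $r^2$ free parameters in each of $K$ disjoint time blocks. Any given time cuts at most one of the blocks.

Let $J$ be the integer such that $r^2\le2^J<2r^2$. Let $K'$ be the smallest element of $\mathbb D$ that is at least $1+KJ$, so that $K'\le CKT$. Divide $\{1,\dots,KJ\}$ into $K$ consecutive blocks of length $J$. Let $\mathcal S$ be the family of nonempty sets that are contained in one block. By (10),
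$$N:=|\mathcal S|=K(2^J-1)\asymp n\phi_n^2 .$$
In particular $N\to\infty$, $N\le n$, and Lemma 3 applies.

Choose $z_0$ such that $e^{-z_0^2/2}=\phi_n^2$. Then $z_0^2\le2T$, and for each fixed $u\ge2$,
$$\mathbf Eh^u=(1+uT^2)^{-1/2}\exp\Big(-\frac{z_0^2}2\,\frac{uT^2}{1+uT^2}\Big)\asymp\frac{\phi_n^2}T.\tag{11}$$
With $\delta=T^{-s-1}$ and $\theta\in\{-1,1\}^{\mathcal S}$, define
$$F_\theta=N^{-1/2}\sum_{S\in\mathcal S}\theta_S\chi_S,\qquad m_\theta=\delta\,h\,F_\theta .$$
The variables $h$ and $F_\theta$ are independent, and $\|F_\theta\|_2\le1$ by Lemma 3(i). Hence
$$\|m_\theta\|_2\le C\delta\phi_n.\tag{12}$$
This also bounds every term of the three sequences in (3).

**Exponential moment.** Let $\theta$ be uniformly distributed. Since $|\chi_S|\le1$, for every path we have $\mathbf E_\theta e^{|F_\theta|}\le2e^{1/2}<4$. Therefore the set $\Theta$ of those $\theta$ for which $\mathbf Ee^{|F_\theta(W)|}\le8$ has at least $2^{N-1}$ elements. For $\theta\in\Theta$ and $\delta\le M/3$, Jensen's inequality gives $\mathbf Ee^{|m_\theta|/M}\le8^{1/3}=2$.

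**Regularity in time.** Let $K''\in\mathbb D$. If $K''\ge K'$, then $a_{K''}(m_\theta)=0$. If $K''<K'$, the required bound follows from (12), since $(K')^{-s}\ge c\,T^{-s}\phi_n$.

**Chaos remainder.** For $L<T^4$, (12) gives $c_L(m_\theta)\le ML^{-\gamma}$, because $\phi_n$ decays polynomially. For $L\ge T^4$, Lemma 3(ii) gives
$$c_L(m_\theta)\le3\sqrt n\,e^{-\sqrt L/16}\le3e^{-\sqrt L/32}\le ML^{-\gamma}.$$

**Memory.** We show that $b_\rho(m_\theta)\le M\rho^{-\alpha}$ for all $\rho\ge1$. For $\rho\le T^4$ this follows from (12). Let $\rho>T^4$ and fix a time $t$.

Suppose first that $t<1/K'$, so that $F_\theta$ is a function of the future. Replace $h$ by its projection onto the polynomials in $Z_0$ of degree at most $\rho-1$. The variable $Z_0$ is the sum of a past term and a future term. By the binomial formula, the resulting approximation of $m_\theta$ has rank at most $\rho$. By Lemma 3(ii), its error is at most $3e^{-\sqrt{\rho-1}/16}\le M\rho^{-\alpha}$.

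Suppose now that $t\ge1/K'$, so that $h$ is a function of the past. Write $F_\theta=F^-+F^0+F^+$. Here $F^-$ and $F^+$ collect the blocks that lie before and after $t$, and $F^0$ comes from the block cut by $t$, if there is one. The variable $\delta h(F^-+F^+)$ has rank at most $2$. By Lemma 3(i), (10) and (11),
$$\|\delta hF^0\|_2\le C\delta\phi_nK^{-1/2}\le C\delta r^{-\alpha}\le M(6r)^{-\alpha}.$$
This settles the case $\rho<6r$.

For $\rho\ge6r$, we show that $m_\theta$ itself has rank at most $\rho$. For $S$ in the cut block, split $Z_S=Z_S^-+Z_S^+$ into its past and future parts. Then
$$\chi_S=\cos(TZ_S^-)\cos(TZ_S^+)-\sin(TZ_S^-)\sin(TZ_S^+).$$
One of the two sides of $t$ overlaps at most $(J+1)/2$ cells of the block. As $S$ varies, the part of $Z_S$ on that side ranges over at most $2^{(J+1)/2}\le2r$ random variables. Hence $F^0$ has rank at most $4r$, and $m_\theta$ has rank at most $4r+2\le6r$.

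We have proved that $m_\theta\in\mathfrak B$ for all $\theta\in\Theta$.

**Conclusion.** By Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. So $\Theta$ has a subset $\Theta'$ with at least $e^{N/8}/2$ elements, any two of which differ in at least $N/4$ coordinates. For distinct $\theta,\theta'\in\Theta'$, Lemma 3(i) gives $\|F_\theta-F_{\theta'}\|_2\ge1/2$. By independence and (11),
$$\|m_\theta-m_{\theta'}\|_p=\delta\,\|h\|_p\,\|F_\theta-F_{\theta'}\|_p\ge c\,T^{-s-2}\phi_n^{2/p}.\tag{13}$$
By (12), the Kullback divergence between the two laws of the sample is
$$\frac{n\|m_\theta-m_{\theta'}\|_2^2}{2\operatorname{Var}(\varepsilon)}\le C\delta^2n\phi_n^2=o(\log|\Theta'|).$$
By Fano's lemma (Tsybakov, 2009, Chapter 2), every test between the elements of $\Theta'$ has maximal error probability at least $1/2$. Hence, for any estimator, there is $\theta\in\Theta'$ under which its $\mathbb L^p$ distance to $m_\theta$ is at least half of the right side of (13) with probability at least $1/2$. This proves (b). ∎

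### 5.4 Proof of Theorem 4

Let $J=\lceil\log_2(8n^\kappa+1)\rceil$, and let $K'$ be the smallest element of $\mathbb D$ larger than $J$. Let $\mathcal S$ consist of all nonempty subsets of $\{1,\dots,J\}$, so that $|\mathcal S|\ge8n^\kappa$ and Lemma 3 applies. Put $\delta=T^{-1-\max(s,4\gamma)}$.

Each $\delta\chi_S$ is bounded by $\delta$, has rank at most $2$ at all times, and is $\mathcal G_{K'}$-measurable with $K'\le CT$. Its chaos remainder is at most $\delta$ for $L<T^4$, and is controlled by Lemma 3(ii) for $L\ge T^4$. Hence $\delta\chi_S\in\mathfrak B(s,\alpha,\gamma,M)$ for $n$ large.

We conclude with a standard dimension argument (compare Barron, 1993). Let $E\subset\mathbb L^2$ have dimension at most $n^\kappa$. By Lemma 3(i), $\sum_S\langle\chi_S,v\rangle^2\le1$ for each unit vector $v$, and $\|\chi_S\|_2^2\ge1/4$. Summing over an orthonormal basis of $E$ gives
$$\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\operatorname{dist}(\chi_S,E)^2\ge\frac14-\frac{n^\kappa}{|\mathcal S|}\ge\frac18 .$$
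Apply this conditionally on $W_1,\dots,W_n$, whose law does not depend on $S$. The squared risk of $\tilde m$, averaged over the mappings $\delta\chi_S$, is at least $\delta^2/8$. ∎

### 5.5 Proof of Theorem 5

By Girsanov's theorem, $Z$ is a Brownian motion under an equivalent measure $\mathbf Q$. Each moment of $\mathrm d\mathbf P/\mathrm d\mathbf Q$ under $\mathbf Q$ is bounded in terms of $M$ and its order. Hölder's inequality gives, for all $u>1$ and $f\ge0$,
$$\mathbf Ef(Z)\le C_u\|f(W)\|_u.\tag{14}$$
In particular $m(Z)$ and $Y$ have uniformly bounded exponential moments. Truncating either of them at $B=T^2$ changes it by at most $Ce^{-cT^2}$ in $\mathbb L^2$.

Take $K$ and $r$ as in (10). For $n$ large, let $F$ be given by Theorem 1 and put $f=[\operatorname{Re}F]_B-[m]_B$. Then $|f|\le2B$ and $\|f(W)\|_2\le CT^{q/2}\phi_n$. By (14),
$$\big(\mathbf Ef(Z)^2\big)^{1/2}\le CB\,(T^{q/2}\phi_n)^{1/u}.$$
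Lemma 2 holds for any design, and its penalty term contributes at most $CT^{2q+3}\phi_n$ to the risk. It remains to choose $u$ with $1/u>1-\eta$. ∎

### 5.6 Proof of Proposition 1

We use the following observation. Consider a random vector of $\mathbb R^k$ with finite moments of all orders, and fix $\eta>0$. Rounding it to a regular grid of at most $r$ points in $[-r^\eta,r^\eta]^k$ produces an error of at most $C_ur^{\eta-1/k}$ in each $\mathbb L^u$. The constant depends on the vector only through bounds on its moments.

**Proof of (i).** The piecewise linear interpolation of $W$ is $\mathcal G_K$-measurable. Its uniform distance to $W$ has $\mathbb L^2$ norm at most $C(\log(2K)/K)^{1/2}$. The process $W-W^L$ is a Brownian motion multiplied by a factor at most $\sqrt{2/L}$. These two facts and (P3) give the first assertion.

For the second, Taylor's formula in each variable separately gives $\|f_\ell-P_K^{\otimes\ell}f_\ell\|^2\le C\ell K^{-2s}$. By (P2), $a_K(m)^2\le CK^{-2s}\sum_\ell\ell/\ell!$.

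**Proof of (ii).** Suppose that $\delta\le1$ and that $\|V'-V\|_u\le C_u\delta$ for all $u<\infty$. As in Avikainen (2009), the error can be transferred to $g$. Indeed, for $\eta\in(0,1)$, (4) and Markov's inequality give
$$\|g(V')-g(V)\|_2\le C\delta^{\beta(1-\eta)}+C\,\mathbf P(|V'-V|>\delta^{1-\eta})^{1/2}\le C\delta^{\beta(1-\eta)}.$$
We apply this with three choices of $V'$. The moment bounds are the usual consequences of the Burkholder–Davis–Gundy and Gronwall inequalities.

First, compute $V'$ from the Euler scheme with $K$ steps, taking maxima over the grid. It is $\mathcal G_K$-measurable, and we may take $\delta=K^{-1/2+\eta}$. This bounds $a_K$.

Second, take $V'=V(W^L)$. The quadratic variation of $W-W^L$ is at most $2t/L$, so we may take $\delta=L^{-1/2}$. By (P3), this bounds $c_L$.

Third, fix $t$. By the flow property, $V=\Psi(X_t,X_t^*)$, where the random map $\Psi$ depends only on the future and satisfies $\|\Psi(z)-\Psi(z')\|_u\le C_u|z-z'|$ uniformly in $t$. Let $\hat z$ be the rounding of $(X_t,X_t^*)$ to at most $r$ points $z_i$, and let $V'=\Psi(\hat z)$. We may take $\delta=r^{\eta-1/(2d)}$. The variable $g(V')=\sum_i\mathbf 1_{\hat z=z_i}\,g(\Psi(z_i))$ has rank at most $r$. This bounds $b_r$.

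Since $\eta$ is arbitrarily small, (ii) follows.

**Proof of (iii).** The strong Taylor scheme of order $3/2$ has $\mathbb L^2$ error $O(K^{-3/2})$ (Kloeden and Platen, 1992, Section 10.4 and Theorem 10.6.3). For a scalar Brownian motion it uses only the integrals of affine functions against $\mathrm dW$ over the cells. These are $\mathcal G_K$-measurable when $q\ge2$. As $g$ is Lipschitz, $a_K\le CK^{-3/2}$. The second choice of $V'$ above gives $c_L\le CL^{-1/2}$.

Let $X^{t,z}$ be the solution started from $z$ at time $t$. The $\mathbb L^2$-valued map $z\mapsto g(X_1^{t,z})$ has derivatives of all orders, bounded uniformly in $(t,z)$ (Kunita, 1990, Section 4.6). Fix an integer $u$ and divide $[-\sqrt k,\sqrt k]^d$ into $k^d$ cubes. On each cube, replace this map by its Taylor polynomial of degree $u-1$, and use $0$ outside the cubes.

Evaluating at $z=X_t$ gives a variable of rank at most $Ck^d$. Its error is at most
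$$Ck^{-u/2}+C\,\mathbf P(|X_t|_\infty>\sqrt k)^{1/2}\le Ck^{-u/2}.$$
Hence $b_r\le Cr^{-u/(2d)}$ for every $u$.

**Proof of (iv).** By Tanaka's formula, the local time equals $|W(1)|-\int_0^1\operatorname{sgn}(W)\,\mathrm dW$. It has the law of $|W(1)|$, so it has exponential moments.

The signs of $W(t)$ and $W(\lfloor Kt\rfloor/K)$ differ with probability at most $C(Kt)^{-1/2}$. The signs of $W(t)$ and $W^L(t)$ differ with probability at most $CL^{-1/2}$. Itô's isometry and (P3) give $a_K\le CK^{-1/4}$ and $c_L\le CL^{-1/4}$.

Fix $t$, and let $\Lambda(z)$ be the local time at level $z$ of $(W(t+u)-W(t))_{u\le1-t}$. The functional is the sum of a function of the past and of $\Lambda(-W(t))$. Tanaka's formula gives $\|\Lambda(z)-\Lambda(z')\|_2^2\le C|z-z'|$. Rounding $W(t)$ to $r-1$ points gives $b_r^2\le Cr^{\eta-1}$. ∎

### 5.7 Proof of Lemma 1

**Truncation.** Put $G_0=G\mathbf 1_Q$. By condition 1, the $\mathbb L^2$ distance between $G(\xi)$ and $G_0(\xi)$ is at most $M\,\mathbf P(\xi\notin Q)^{1/4}\le Ce^{-cT^2}$. Let $g=G_0\sqrt\varphi$ and
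$$\hat g(u)=(2T)^{-q/2}\int_Qg(z)e^{-\mathrm i\pi u\cdot z/T}\,\mathrm dz,\qquad u\in\mathbb R^q .$$
Then $G_0=\sum_{j\in\mathbb Z^q}\hat g(j)\psi_j$. By Parseval's identity, for every $u\in\mathbb R^q$,
$$\sum_{j\in\mathbb Z^q}\|\hat g(j+u)\|^2=\|g\|^2\le M^2.\tag{15}$$

The vector $\zeta=x-\Sigma\xi=(I-\Sigma)\xi-y$ is independent of $\xi$ and has invertible covariance $\Sigma-\Sigma^2$. Let $w$ be the square root of its density. The change of variables $(x,y)\mapsto(\xi,\zeta)$ preserves Lebesgue measure. Multiplying $G_0(x+y)$ by the square roots of the densities of $x$ and $y$ therefore gives the kernel
$$\Gamma(x,y)=g(x+y)\,w\big(x-\Sigma(x+y)\big).$$
This multiplication is an isometry on each factor. By condition 3, $\Gamma$ is within $\eta+Ce^{-cT^2}$ of a tensor of rank at most $r$ in $L^2(\mathbb R^q;\mathsf A)\otimes L^2(\mathbb R^q;\mathsf B)$.

**Passing to Fourier coefficients.** For an integrable kernel $f$, let $\mathcal Uf$ be the block matrix with entries
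$$(\mathcal Uf)_{j,j'}=(2T)^{-q}\iint f(x,y)\,e^{-\mathrm i\pi(j\cdot x+j'\cdot y)/T}\,\mathrm dx\,\mathrm dy,\qquad j,j'\in\mathbb Z^q .$$
Norms and ranks of block matrices are taken in $\ell^2(\mathbb Z^q;\mathsf A)\otimes\ell^2(\mathbb Z^q;\mathsf B)$.

Tile $\mathbb R^{2q}$ by the sets $2T\nu+Q\times Q$, $\nu\in\mathbb Z^{2q}$. On kernels supported in a single tile, $\mathcal U$ is an isometry. The tiles with $|\nu|_\infty\le q$ form a product set $Q'\times Q'$. The map $f\mapsto\mathcal U(f\mathbf 1_{Q'\times Q'})$ is thus a tensor product of two operators, and its norm is at most $(2q+1)^q$.

Consider a tile with $|\nu|_\infty>q$ and a point of it where $\Gamma\ne0$. At this point $\xi\in Q$, so that $|\Sigma\xi|_\infty$ and $|(I-\Sigma)\xi|_\infty$ are at most $qT$. The two expressions for $\zeta$ give
$$|\zeta|_\infty\ge(2|\nu|_\infty-1-q)T\ge|\nu|_\infty T .$$
The norm of $\Gamma$ on this tile is therefore at most $Ce^{-c|\nu|_\infty^2T^2}$. Summing over these tiles and using (P1), we find that $\mathcal U\Gamma$ is within $C\eta+Ce^{-cT^2}$ of a matrix of rank at most $r$.

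Since $j\cdot x+j'\cdot y=(j'+\Sigma(j-j'))\cdot\xi+(j-j')\cdot\zeta$, we have
$$(\mathcal U\Gamma)_{j,j'}=(2T)^{-q/2}\,\hat g\big(j'+\Sigma(j-j')\big)\,\tilde w(j-j'),\tag{16}$$
where $\tilde w(k)=\int w(z)e^{-\mathrm i\pi k\cdot z/T}\mathrm dz$. As $w$ is a Gaussian function, $\tilde w(0)$ is a positive constant and $|\tilde w(k)|\le Ce^{-c|k|^2/T^2}$.

**Extracting the diagonal.** Consider the operation that keeps only the entries with $j-j'\in T^2\mathbb Z^q$. It does not increase the norm. It is the sum, over the $T^{2q}$ cosets of $T^2\mathbb Z^q$, of the restrictions of the rows and columns to one coset. So it multiplies the rank by at most $T^{2q}$.

Apply this operation to $\mathcal U\Gamma$. By (15) and (16), the off-diagonal entries that remain have total squared norm at most
$$(2T)^{-q}M^2\sum_{k\in\mathbb Z^q\setminus\{0\}}|\tilde w(T^2k)|^2\le Ce^{-cT^2}.$$
The diagonal entries are $(2T)^{-q/2}\tilde w(0)\hat g(j)$. Hence the block diagonal matrix $\operatorname{diag}(\hat g(j))$ is within
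$$\eta'=CT^{q/2}\eta+Ce^{-cT^2}$$
of a matrix of rank at most $R=T^{2q}r$.

The Schmidt decompositions of the blocks together form a Schmidt decomposition of a block diagonal matrix. By (P1), it has a best approximation of rank at most $R$ that is itself block diagonal. We obtain tensors $\tilde g_j\in\mathsf A\otimes\mathsf B$ such that
$$\sum_j\operatorname{rank}\tilde g_j\le R,\qquad\sum_j\|\hat g(j)-\tilde g_j\|^2\le(\eta')^2.\tag{17}$$

**Removing the large labels.** Let $L=2^{T^2}$, so that $\mathcal L=\{j:|j|_\infty\le L^2\}$. Let $P$ be the orthogonal projection of $G$ onto the polynomials of degree at most $L$, and let $g_1=P\sqrt\varphi$. By condition 2, the Fourier coefficients of $g-g_1$ on $Q$ have $\ell^2$ norm at most $ML^{-\gamma}$.

With $\partial_i^*=z_i-\partial_i$, we have $\partial_ig_1=\frac12(\partial_iP-\partial_i^*P)\sqrt\varphi$. The Hermite expansion of $P$ then gives $\|\partial_ig_1\|\le M\sqrt{L+1}$.

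Let $u$ be a Hilbert-valued function on $\mathbb R$ with $\|u\|^2+\|u'\|^2\le D^2$. Then $\sup_z\|u(z)\|\le D$. Integration by parts shows that its $k$-th normalized Fourier coefficient on $[-T,T]$ has norm at most $TD/|k|$. Apply this to $g_1$ in one variable at a time, with $D^2=M^2(L+2)$, and use Bessel's inequality in the other variables. We get
$$\Big(\sum_{j\notin\mathcal L}\|\hat g(j)\|^2\Big)^{1/2}\le ML^{-\gamma}+\Big(\frac{2qT^2M^2(L+2)}{L^2}\Big)^{1/2}\le Ce^{-cT^2}.$$

By (17) and the orthonormality of the $\psi_j$, the function $\sum_{j\in\mathcal L}\tilde g_j\psi_j$ is within $\eta'+Ce^{-cT^2}$ of $G$. It remains to write each $\tilde g_j$ as a sum of $\operatorname{rank}\tilde g_j$ elementary tensors. ∎

### 5.8 Proof of Lemma 2

Put $U_i(f)=(Y_i'-f(Z_i))^2-(Y_i'-m_B(Z_i))^2$. Then
$$\mathbf EU_i(f)=d^2(f),\qquad|U_i(f)|\le4B^2,\qquad\mathbf EU_i(f)^2\le16B^2d^2(f).$$
Let $\lambda=1/(32B^2)$. The inequality $e^{-x}\le1-x+x^2$, valid for $|x|\le1$, gives $\mathbf Ee^{-\lambda U_i(f)}\le e^{-\lambda d^2(f)/2}$. Therefore
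$$\mathbf E\sum_f\exp\Big(\frac{n\lambda}2d^2(f)-\lambda\sum_iU_i(f)-\Delta(f)\Big)\le1 .$$
Keep only the term $\hat f$ and use Jensen's inequality, then the definition of $\hat f$. For every $f$ we obtain
$$\frac{n\lambda}2\,\mathbf E\,d^2(\hat f)\le\mathbf E\Big(\lambda\sum_iU_i(\hat f)+\Delta(\hat f)\Big)\le n\lambda\,d^2(f)+\Delta(f).\qquad∎$$

### 5.9 Proof of Lemma 3

We have
$$\mathbf E\chi_S\chi_{S'}=\tfrac12e^{-T^2\operatorname{Var}(Z_S-Z_{S'})/2}+\tfrac12e^{-T^2\operatorname{Var}(Z_S+Z_{S'})/2}.$$
Both variances are at least $1$, except for the first one when $S=S'$. The Gram matrix thus differs from $I/2$ by at most $e^{AT-T^2/2}$ in operator norm. This proves (i).

For (ii), write $h=\mathbf E_U\,e^{\mathrm iTU(Z_0-z_0)}$, where $U$ is an independent standard Gaussian variable. Each of $h$, $\chi_S$ and $h\chi_S$ is then an average of unimodular multiples of variables $e^{\mathrm iI_1(f)}$ with $\|f\|^2\le T^2U^2+AT^3$.

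If $L\ge T^4$, $T^2U^2\le L/8$ and $n$ is large, then $\|f\|^2\le L/4$. By (P4) and the triangle inequality, each of the three remainders is at most
$$\mathbf P(T^2U^2>L/8)+e^{-L/4}\le2e^{-L/(16T^2)}+e^{-L/4}\le3e^{-\sqrt L/16}.\qquad∎$$
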